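\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf y}
\newcommand{\hh}{\mathsf h}
\newcommand{\ut}{\tilde u}
\newcommand{\wt}{\tilde w}
\newcommand{\pt}{\tilde p}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\cof}{\operatorname{cof}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Boundary control of FSI problems with a corner on the interface]
{Loss of differentiability for boundary control of pressure-coupled fluid-structure interactions with a nearly flat corner on the interface}
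\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{74F10, 35Q30, 35B40}
\keywords{fluid-structure interaction, boundary control, control-to-state map, corner singularity, free boundary}

\begin{abstract}
We consider steady planar Navier-Stokes flow in a channel past a homogeneous, isotropic, linearly elastic body with Lam\'e constants $\lambda\ge0$, $\mu>0$, loaded by the fluid pressure. For a smooth interface, [\emph{Hinterm\"uller and Kr\"oner, arXiv:2109.02168}] show that the state depends differentiably on small inflows, with displacement in $W^{2,s}$, $s>2$. We show that this does not extend to bodies with one convex corner of angle about $\pi-\delta$, where $\delta>0$ is arbitrarily small. For small inflows in an open cone, defined by a lower bound on the wall shear, we construct a steady state which is unique in a class of states varying slowly from scale to scale. However weak the inflow, the corner is flattened exactly and the pressure at the tip equals $2\mu$. The displacement lies in $W^{2,s}$ for $s>2$ close to $2$, but its norm tends to infinity as the inflow tends to zero. In $W^{1,s}$, differentiability at zero along the rays of the cone holds for $s<\pi/\delta-C$ and fails for $s>\pi/\delta+C$.
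\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the steady fluid-structure interaction (FSI) problem of Lasiecka, Szulc, and \.Zochowski \cite{LSZ}. An elastic body in a rectangular channel is clamped along an inner boundary and loaded by the pressure of a Navier-Stokes flow. The flow is controlled by its profile $g$ at the inlet and satisfies the do-nothing condition at the outlet. Hinterm\"uller and Kr\"oner \cite{HK} show that the control-to-state map is continuously differentiable on a small ball, with the displacement in $W^{2,s}$, $s>2$. Their setting allows corners of the channel, at positive distance from the interface. We show that a corner on the interface cannot be allowed, however flat it is, and we determine what happens in that case.

Our body is homogeneous and isotropic, with Lam\'e constants $\lambda\ge0$, $\mu>0$. It is obtained from a smooth body by raising a corner of angle $\pi-2\arctan(\delta/2)$ on a straight piece of the interface, where $\delta>0$ is small. The inflow has norm $0<\eps<\delta$. We assume that the Stokes flow which it generates past the smooth rigid body has wall shear larger than $c_0\eps$ in modulus at the position of the corner, with $c_0>0$ fixed. Under these assumptions Theorem~\ref{thm:main} states the following.
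\begin{enumerate}
\item[(i)] There is a steady state, and it is unique in the class of Definition~\ref{def:tame}. It is the limit of the states obtained by rounding the corner and continuing the solution from the state of rest.
\item[(ii)] The deformed interface has no corner. The pressure at the tip is exactly $2\mu$, independently of the inflow, the viscosity and $\delta$.
\item[(iii)] For $2<s\le2+\delta/4$ the displacement belongs to $W^{2,s}$, and its norm is at least a constant times $\eps^{-(1-2/s)/\delta}$.
\item[(iv)] In $W^{1,s}$ the displacement is differentiable at zero in the direction $g$ if $s<\pi/\delta-C$, and it is not if $s>\pi/\delta+C$.
\end{enumerate}
Thus the displacement still lies in a space of the type used in \cite{HK}, but the control-to-state map is unbounded in every neighbourhood of zero.

For a rigid corner the stress behaves like $\eps r^{-2\delta/\pi+O(\delta^2)}$ at distance $r$ from the tip \cite{DM}. This classical fact obstructs a linearization at rest in $W^{2,s}$. It does not say whether the coupled problem has a solution, since the singular load changes the geometry that produces it. For every $\eps$ the solution is at distance of order one from rest near the tip, so that no perturbation argument around rest applies. We proceed in three steps. First, we prove a stability estimate in a weighted norm, uniformly in the rounding of the corner. Second, we show that stretch, pressure and wall shear, as functions of $(\delta/\pi)\log(1/r)$, follow an explicit differential equation in $\mathbb R^4$. Third, we prove that the unstable manifold of rest in this equation ends on an attracting set of flattened states.

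The determinant of the deformation gradient vanishes at the tip, and we do not claim that the deformation is injective in the interior of the solid. The theorem describes the model of \cite{LSZ,HK}, which leaves the range of validity of linear elasticity on a disc of radius roughly $\eps^{\pi/(2\delta)}$. We do not treat sharp corners or the coupling through the full Cauchy stress.

\textbf{Related work.} \emph{On steady FSI problems:} Small solutions are constructed by Grandmont \cite{Gr}, by Galdi and Kyed \cite{GK}, and in \cite{LSZ}. Differentiability with respect to the data is due to Wick and Wollner \cite{WW} and to \cite{HK}, and shape sensitivity is studied by Calisti, Lucardesi, and Scheid \cite{CLS}. Miku\v s and Muha \cite{MM} recently proved analyticity near rest for a clamped beam. All these results concern small deformations.

\emph{On nonsmooth interfaces:} Avalos and Mu \cite{AM} treat Lipschitz interfaces, and Dong, Huang, and Li \cite{DHL} prove weighted regularity when the interface meets the outer boundary. In both works the equations are posed on fixed domains, so the mechanism found here is absent. We know of no earlier existence theorem for steady viscous flow past a bulk elastic body with a corner in the interior of the free interface.

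\emph{On the methods:} The reduction of an elliptic problem to a finite-dimensional dynamical system is a known idea; see Mielke \cite{Mi} for cylinders and Kozlov and Maz'ya \cite{KM} for boundary singularities. We prove the version needed here directly. The complex form of the equations is classical \cite{Mu}, and estimates are derived from a Liouville theorem in the manner of Simon \cite{Si}. For the role of the complementing condition in continuation arguments in elasticity see \cite{NM}.

\textbf{Notation:} We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$, $\partial=\frac12(\partial_x-i\partial_y)$, $\bar\partial=\frac12(\partial_x+i\partial_y)$. Thus $2\partial u=\dv u+i\curl u$ for a vector field $u$. The disc of radius $r$ around zero is $B_r$. An exponent $q\in(2,5/2]$ is fixed throughout. Constants $C$ do not depend on $\delta$, on the rounding radius $\rho$, on $g$, or on the indices $m,n$ of the scales.

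\smallskip
Structure of the paper: Section~\ref{sec:domain} describes the bodies and the flow map, and Section~\ref{sec:systems} the equations and the class of solutions. Section~\ref{sec:linear} treats the linearized equations. Section~\ref{sec:limit} describes solutions near the corner, and Section~\ref{sec:main} contains the main theorem. The reduced differential equation is analyzed in the appendix.

\section{The domain}\label{sec:domain}

Let $D$ be an open rectangle with inlet $\Gamma_{\rm in}$, opposite outlet $\Gamma_{\rm out}$, and walls $\Gamma_{\rm wall}$. Let $\Om_1\Subset D$ be a smooth doubly connected domain with inner boundary $\Gamma_1$ and outer boundary $\Gamma$, and let $\Om_2$ be the part of $D$ outside $\Gamma$. We assume that $\Gamma$ contains a line segment. The origin is an interior point of this segment, to be chosen in Lemma~\ref{lem:shear}. After a rotation and a change of the unit of length, $B_{100}\Subset D$, and $\Om_1\cap B_{100}$ and $\Om_2\cap B_{100}$ are the lower and the upper half disc. We fix a smooth Jordan curve in $D$ enclosing the closure of $\Om_1\cup B_{100}$, and denote by $\mathcal N$ the part of $\Om_2$ inside it.

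\subsection{The bodies}
Let $\chi\in C_c^\infty(B_{20})$ equal $1$ on $B_{10}$. Let $\vartheta$ be smooth, with $\vartheta=0$ on $[0,1/2]$ and $\vartheta=1$ on $[1,\infty)$. For $0\le\rho\le1$ and small $\delta>0$ set
\[
\Psi(z):=z+i\delta\chi(z)\omega_\rho(z),\qquad \omega_0(z):=-\tfrac12|z|,\qquad \omega_\rho(z):=\vartheta(|z|/\rho)\,\omega_0(z).
\]
The undeformed body is $\Psi(\Om_1)$. For $\rho=0$ it has a corner of angle $\pi-2\arctan(\delta/2)$ at the origin, and for $\rho>0$ it is smooth. We write $\omega_\rho'$ for the derivative of $\omega_\rho$ along the real axis, and $n_\rho:=\log(1/\rho)\in[0,\infty]$.

\subsection{Local norms and the flow map}
For $n\in\mathbb Z$ let $A_n:=\{e^{-n-1}<|z|<e^{-n+1}\}$, with upper and lower halves $A_n^\pm$. For a function $f$ on one of these halves put
\[
\|f\|_n:=\|f(e^{-n}\,\cdot)\|_{W^{1,q}(A_0^\pm)}.
\]
This norm controls the maximum norm and satisfies $\|f_1f_2\|_n\le C\|f_1\|_n\|f_2\|_n$. For a triple $\y=(u,w,p)$, with $u$ defined on $\Om_1$ and $w,p$ on $\Om_2$, we set
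\begin{align*}
\|\y\|_n&:=\|\nabla u\|_n+\|\nabla w\|_n+\|p\|_n,\qquad [\y]_n:=\max_{|m-n|\le1}\|\y\|_m,\\
\|\y\|_{\rm out}&:=\|u\|_{W^{2,q}(\Om_1\setminus B_1)}+\|(w,p)\|_{(W^{2,q}\times W^{1,q})(\mathcal N\setminus B_1)}
+\|(w,p)\|_{(W^{1,2}\times L^2)(\Om_2\setminus B_1)},\\
\tn{\y}&:=\|\y\|_{\rm out}+\sup_{n\ge0}e^{-n/4}\|\y\|_n .
\end{align*}
Let $\mathcal X$ be the space whose norm is defined like $\|\cdot\|_{\rm out}$, without removing $B_1$.

The harmonic extension used in \cite{HK} is not adapted to a reentrant corner of the fluid domain, so we use another one. Fix $\phi\in C_c^\infty(A_0^-)$ with integral $1$ and put
\[
\mathcal Eu(z):=u(\bar z)+y\,M(|z|),\qquad M(r):=\int(i\partial_xu+\partial_yu)(r\xi)\,\phi(\xi)\,d\xi
\]
for $z\in\Om_2\cap B_{10}$. By a partition of unity and a standard extension away from the origin, we continue $\mathcal Eu$ to $\Om_2$, linearly in $u$, such that $\mathcal Eu=u$ on $\Gamma$ and $\mathcal Eu=0$ near $\overline{\Om_2\setminus\mathcal N}$. If $u$ is linear with $\partial_xu=a$, then $\mathcal Eu=az$ near the origin. Both $|M'(r)|$ and $r|M''(r)|$ are bounded by a constant times the mean of $|\nabla^2u|$ over $rA_0^-$. Hence $\mathcal E$ is bounded in $W^{2,q}$, and
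\begin{equation}\label{eq:E}
\|\nabla\mathcal Eu\|_n\le C\max_{|m-n|\le1}\|\nabla u\|_m\qquad(n\ge0).
\end{equation}
The flow map is $Z:=\Psi+\mathcal Eu$ on $\Om_2$. Physical variables carry a tilde:
\[
u=\ut\circ\Psi,\qquad w=\wt\circ Z,\qquad p=\pt\circ Z,\qquad \Phi:={\rm id}+\ut .
\]

\section{The considered systems}\label{sec:systems}

\subsection{The fluid-structure interaction system}
The controls belong to $\mathcal G:=\{g\in W^{3/2,2}(\Gamma_{\rm in})^2: g=0\text{ on }\partial\Gamma_{\rm in}\}$, with norm $\|g\|$. Let $\sigma[\ut]:=\lambda(\dv\ut)I+\mu(D\ut+D\ut^\top)$. In physical variables the problem of \cite{LSZ,HK} reads
\begin{equation}\label{eq:fsi}
\left\{\begin{aligned}
-\nu\Delta\wt+(\wt\cdot\nabla)\wt+\nabla\pt=0,\quad\dv\wt&=0&&\text{in }Z(\Om_2),\\
\wt&=g&&\text{on }\Gamma_{\rm in},\\
\wt&=0&&\text{on }\Gamma_{\rm wall}\cup Z(\Gamma),\\
\nu\partial_{\mathbf n}\wt-\pt\,\mathbf n&=0&&\text{on }\Gamma_{\rm out},\\
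\dv\sigma[\ut]&=0&&\text{in }\Psi(\Om_1),\\
\ut&=0&&\text{on }\Gamma_1,
\end{aligned}\right.
\end{equation}
together with the traction condition
\begin{equation}\label{eq:traction}
\sigma[\ut]\mathbf n=-(\pt\circ\Phi)\cof(D\Phi)\mathbf n\qquad\text{on }\Psi(\Gamma).
\end{equation}
Here $\mathbf n$ is the unit normal and $Z(\Om_2)$ is the part of the channel outside the deformed interface $Z(\Gamma)=\Phi(\Psi(\Gamma))$. In particular, the problem does not depend on the choice of $\mathcal E$. The fluid equations are understood weakly, in $W^{1,2}\times L^2$. No further regularity is used at the corners of $D$.

From now on we measure $\pt$ in units of $2\mu$, and $\wt,g$ in units of $2\mu/\nu$. Then the viscosity is $1$, the convection term carries a fixed constant, and $\sigma$ is replaced by $\sigma/(2\mu)$. We set
\[
\kappa:=\frac{\lambda+3\mu}{\lambda+\mu}\in(1,3],\qquad k:=\kappa+1,\qquad
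\hh[U]:=\frac{(\lambda+2\mu)\dv U+i\mu\curl U}{2\mu}.
\]
Then $\dv\sigma[U]=4\mu\,\bar\partial\hh[U]$, so the Lam\'e system says that $\hh[U]$ is holomorphic. Moreover,
\begin{equation}\label{eq:dU}
\partial U=\bigl(\kappa\hh[U]-\overline{\hh[U]}\bigr)/k .
\end{equation}
Along a curve with normal $\mathbf n$ let $v:=d\Phi/dz=1+\partial\ut-\bar\partial\ut\,\bar{\mathbf n}/\mathbf n$. Then $\cof(D\Phi)\mathbf n=v\mathbf n$ and
\[
\sigma[\ut]\mathbf n=(\lambda+\mu)(\dv\ut)\mathbf n+2\mu\,\bar\partial\ut\,\bar{\mathbf n}=2\mu(1+\hh[\ut]-v)\mathbf n .
\]
Let $\partial_\Gamma$ be the derivative along $\Gamma$, equal to $\partial_x$ near the origin. We conclude that \eqref{eq:traction} is equivalent to
\begin{equation}\label{eq:T}
T(\y):=(1+\hh[\ut]\circ\Psi)\,\partial_\Gamma\Psi-(1-p)\,\partial_\Gamma Z=0\qquad\text{on }\Gamma .
\end{equation}
The norm $\tn{T}$ is defined like $\tn{\y}$, using the $W^{1-1/q,q}$ norms on $\Gamma\setminus B_1$ and on the rescaled sets $\Gamma\cap A_n$.

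\subsection{The controls}
Let $w^{\rm St}[g]$ be the Stokes flow in the fixed domain $\Om_2$ with the boundary conditions of \eqref{eq:fsi}. By local regularity, $\ell(g):=-\curl w^{\rm St}[g](0)$ is a bounded functional on $\mathcal G$.

\begin{lemma}\label{lem:shear}
The origin can be chosen on the segment such that $\ell\ne0$.
\end{lemma}
\begin{proof}
Otherwise the wall shear vanishes on the whole segment for every $g$. Let $(\psi,\varpi)$ be the Stokes flow whose Dirichlet data are a nonzero tangential field, smooth and compactly supported in the segment, with the do-nothing condition on $\Gamma_{\rm out}$. Green's formula with $w^{\rm St}[g]$, $g\in C_c^\infty(\Gamma_{\rm in})^2$, gives $\partial_{\mathbf n}\psi-\varpi\mathbf n=0$ on $\Gamma_{\rm in}$. So the extension of $(\psi,\varpi)$ by zero across $\Gamma_{\rm in}$ solves the Stokes system. By analyticity $\psi=0$, a contradiction.
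\end{proof}

We make this choice, fix $0<c_0<\|\ell\|$, and consider the nonempty open truncated cone
\[
\mathcal C_\delta:=\{g\in\mathcal G:\ |\ell(g)|>c_0\|g\|,\ \|g\|<\delta\}.
\]
We always write $\eps:=\|g\|$.

\subsection{Flat states and the reduced equation}
A \emph{flat state} is a triple $S=(v,p,\tau)\in\mathbb C\times\mathbb R\times\mathbb R$ with $v\ne0$. Its entries are the stretch, the pressure and the wall shear on a straight interface. We associate with it
\begin{gather*}
\zeta:=1-p,\qquad h:=\zeta v,\qquad c:=\frac{2+\kappa h-\bar h}{k},\qquad d:=v-c,\\
j:=\Re\frac{c-d}{v}=\frac{|c|^2-|d|^2}{|v|^2},\qquad
\Xi:=\zeta(k-\kappa\zeta)-ik\tau,\qquad b(S):=|\zeta d|+|\tau j|,
\end{gather*}
and the fields
\[
u_S(z):=(c-1)z+d\bar z,\qquad w_S(z):=\tau v\Im(z/v),\qquad p_S:=p .
\]
Then $1+\hh[u_S]=h$, $1+\partial_xu_S=v$ and $-\curl w_S=\tau$, and $(w_S,p_S)$ solves the Stokes system in the plane. For $\delta=0$ these fields give the triple $\y_S:=(u_S,\tau vy,p_S)$. The state of rest is $S_\circ:=(1,0,0)$, and $b(S_\circ)=0$.

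On the open set $\mathcal S:=\{S: v\ne0,\ \Xi\ne0\}$ we define $Y:=(2-\bar h)/(v\Xi)$, $X:=\zeta Y$, and the \emph{reduced equation}
\begin{equation}\label{eq:ode}
\dot S=F(S):=\bigl(v(X-1+2\tau\Im Y),\ 2\tau\Im X,\ 2\tau\Re X\bigr).
\end{equation}
It is invariant under the reflection $(v,p,\tau)\mapsto(\bar v,p,-\tau)$. The following proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:orbit}
The point $S_\circ$ is an equilibrium. Its linearization is diagonalizable with eigenvalues $2,0,0,-2$ and contains the equation $\dot\tau=2\tau$. On the branch $\tau>0$ of the unstable manifold the solution exists for all times, $\tau$ is strictly increasing, and $S$ converges to a point $S_\infty=(v_\infty,1,\tau_\infty)\in\mathcal S$ with $j=0$ and $\tau_\infty\ge1/\sqrt2$.
\end{proposition}

Hence the closure $\mathcal O$ of the unstable manifold is a compact subset of $\mathcal S$. It depends only on $\kappa$.

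\subsection{The class of solutions}
We fix any compact set $K$ with $\mathcal O\subset K\subset\mathcal S$, and a compact neighbourhood $K'\subset\mathcal S$ of $K$. The number $\eta>0$ is a small constant, independent of $\delta$, $\rho$ and $g$.

\begin{definition}\label{def:tame}
A triple $\y$ is \emph{tame} if
\[
\Theta(\y):=\|\y\|_{\rm out}+\sup_{n\ge0}\ \min_{S\in K}\|\y-\y_S\|_n\le\eta .
\]
A tame triple is \emph{admissible} for $g$ if it solves \eqref{eq:fsi}. It is a \emph{tame steady state} if in addition $T(\y)=0$.
\end{definition}

So a tame triple is small away from the corner and close to a flat state on each annulus. The flat state may depend on the annulus and need not be close to rest.

\begin{lemma}\label{lem:chart}
Let $\eta,\delta$ be small and let $\y$ be tame. Then $\|\y\|_n$, $\|DZ\|_n$ and $\|DZ^{-1}\|_n$ are at most $C$ for $n\ge0$, where $DZ^{-1}$ is the inverse matrix. In $B_1$,
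\begin{equation}\label{eq:log}
|DZ-I|,\ |\nabla u|,\ |\nabla w|,\ |p|\ \le\ C(\eta+\delta)\bigl(1+\bigl|\log|z|\bigr|\bigr).
\end{equation}
The map $Z$ is bi-Lipschitz from $\Om_2$ onto the part of $D$ outside the Jordan curve $Z(\Gamma)$.
\end{lemma}
\begin{proof}
Let $S^{(n)}$ be a minimizer on $A_n$. Since consecutive regions overlap, $|S^{(n+1)}-S^{(n)}|+|S^{(0)}-S_\circ|\le C\eta$. By \eqref{eq:E}, $DZ$ differs from multiplication by $v^{(n)}$ by $O(\eta+\delta)$ in $\|\cdot\|_n$. This gives the bounds. Let $z_1,z_2$ lie in the closed upper half of $B_2$, the larger modulus being comparable to $e^{-n}$. The logarithm is integrable, so integration along the segment gives
\[
Z(z_1)-Z(z_2)=\bigl(v^{(n)}+O(\eta+\delta)\bigr)(z_1-z_2).
\]
For all other pairs, integration along a path in $\overline{\Om_2}$ of comparable length gives the same formula with $1$ in place of $v^{(n)}$. Finally, $Z$ is the identity near $\partial D$.
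\end{proof}

\section{The linearized equations}\label{sec:linear}

\subsection{Constant coefficients}
Let $S\in\mathcal S$. Let $V=(U,W,Q)$, where $U$ is defined on the lower and $W,Q$ on the upper half-plane. We assume $\|V\|_m<\infty$ for all $m$ and write $V':=(\nabla U,\nabla W,Q)$. We define
\[
L_SV:=\begin{pmatrix}
\bar\partial\hh[U]\\
-\Delta(W/v)+\nabla Q\\
\dv(W/v)\\
(\hh[U]-\zeta U_x+vQ)|_{y=0}\\
(W_x/v+\tau\Im(U_x/v))|_{y=0}
\end{pmatrix},\qquad
\mathbf f_S^\rho:=\begin{pmatrix}0\\0\\0\\-2i\zeta d\,\omega_\rho'\\-\tau j\,\omega_\rho'\end{pmatrix}.
\]
For such columns, $\|\cdot\|_m$ denotes the norm in $L^q\times L^q\times W^{1,q}\times(W^{1-1/q,q})^2$ after $A_m$ has been rescaled to $A_0$ and the first two entries have been multiplied by $e^{-m}$. Thus $\|L_SV\|_m\le C\|V\|_m$ and $\|\mathbf f^\rho_S\|_m\le Cb(S)$ for $S\in K'$. We also set
\[
\Lambda_nV:=\bigl(U_x,\,Q,\,-\curl(W/v)\bigr)(e^{-n}).
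\]
For solutions of $L_SV=0$ with constant $V'$, the map $V'\mapsto\Lambda_nV$ is a bijection onto $\mathbb C\times\mathbb R^2$. Indeed, $U_x$ and $Q$ determine $\hh[U]$ and $W_x$, hence $\nabla U$ by \eqref{eq:dU}, and then divergence and curl determine $\nabla W$.

Let $\mathcal H^+$ and $\mathcal H^-$ be the tempered distributions on $\mathbb R$ with Fourier transform supported in $[0,\infty)$ and $(-\infty,0]$, respectively. Consider a holomorphic function on the upper (lower) half-plane which is continuous up to $\mathbb R\setminus\{0\}$ and bounded by $C(|z|^{1/2}+|z|^{-1/2})$. Its boundary values lie in $\mathcal H^+$ ($\mathcal H^-$), because division by $(z\pm i)^2$ gives a function in the Hardy space $H^1$.

If $\partial U=\kappa G-\overline G$ with $G$ holomorphic, then differentiation shows that
\begin{equation}\label{eq:anti}
U_x-\kappa G+2iy\,\overline{\partial G}\quad\text{is antiholomorphic.}
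\end{equation}
Conversely, on a half-plane $G$ and this antiholomorphic function can be prescribed: take $U=\kappa\int G\,dz-2iy\overline G$ plus an antiholomorphic function. For the Lam\'e system $G=\hh[U]/k$. The Stokes system for $(W/v,Q)$ says that $f:=Q-i\curl(W/v)$ is holomorphic and that $W/v$ satisfies the same relation with $\kappa=1$ and $G=-f/4$.

\begin{lemma}[Liouville property]\label{lem:liouville}
If $L_SV=0$ and $|V'|\le C(|z|^{1/2}+|z|^{-1/2})$, then $V'$ is constant.
\end{lemma}
\begin{proof}
By Cauchy's estimate, the last term in \eqref{eq:anti} obeys the same bound as $G$. It tends to zero at $\mathbb R\setminus\{0\}$, where $G$ is continuous. So the boundary values of $a:=\hh[U]/v$, $\beta:=U_x/v$ and $f$ satisfy
\begin{equation}\label{eq:classes}
a\in\mathcal H^-,\qquad\beta-\kappa a/k\in\mathcal H^+,\qquad f\in\mathcal H^+,\qquad W_x/v+f/4\in\mathcal H^- .
\end{equation}
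The boundary conditions are $a-\zeta\beta+Q=0$ and $W_x/v=-\tau\Im\beta$. Write $\equiv$ for equality modulo $\mathcal H^+$ and put $\xi:=\beta-\bar\beta$. Conjugating the last relation in \eqref{eq:classes} gives $\bar f\equiv4\tau\Im\beta$, hence $Q=\Re f\equiv-i\tau\xi$. The first boundary condition minus its conjugate gives $a\equiv\zeta\xi$, hence $\beta\equiv\kappa\zeta\xi/k$. Inserting these three relations into the first boundary condition, we obtain $\Xi\,\xi\equiv0$.

Since $\Xi\ne0$, both $\beta$ and $\bar\beta$ belong to $\mathcal H^+$. So $\beta$ is a polynomial, and by the growth bound it is constant. Then $f\in\mathcal H^+\cap\mathcal H^-$ is constant, and so is $a$. All holomorphic and antiholomorphic functions above have constant boundary values and are therefore constant.
\end{proof}

\begin{lemma}\label{lem:est}
Uniformly for $S\in K'$ we have
\begin{equation}\label{eq:local}
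\|V\|_0\le C\max_{|m|\le1}\|L_SV\|_m+C\|V'\|_{L^q(A_{-1}\cup A_0\cup A_1)},
\end{equation}
and, whenever the left-hand side is finite,
\begin{equation}\label{eq:twosided}
\sup_{m\in\mathbb Z}e^{-|m-n|/2}\|V\|_m\le C\sup_{m\in\mathbb Z}e^{-|m-n|/2}\|L_SV\|_m+C|\Lambda_nV| .
\end{equation}
\end{lemma}
\begin{proof}
After reflection of $U$, the operator $L_S$ is a Douglis-Nirenberg system on the upper half-plane. Its determinant is a nonzero multiple of the symbol of $\Delta^4$, and there are four real boundary conditions. The complementing condition requires that the complexified problem has no nonzero solution which is a pure oscillation in $x$ and decays exponentially in $y$. This follows from Lemma~\ref{lem:liouville}, applied to real and imaginary parts. Under these conditions the theorem of Agmon, Douglis, and Nirenberg \cite[Section 10]{ADN} bounds the $W^{2,q}\times W^{2,q}\times W^{1,q}$ norm of a function supported in a fixed bounded set by the norm of $L_SV$ and a lower order norm. Cut-off functions and Poincar\'e's inequality give \eqref{eq:local}. The constant is uniform because $L_S$ depends continuously on $S$.

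For \eqref{eq:twosided} we may take $n=0$. Suppose that there is a sequence $(S_l,V_l)$, with $S_l\to S$, for which the left-hand side is $1$ and the right-hand side tends to zero. Choose $m_l$ with $\|V_l\|_{m_l}\ge\frac12e^{|m_l|/2}$, rescale $A_{m_l}$ to $A_0$, and divide by $e^{|m_l|/2}$. Up to additive constants, a subsequence converges weakly on each annulus to a solution of $L_SV=0$ with $\|V\|_m\le e^{|m|/2}$. By \eqref{eq:local} and Rellich's theorem $V'\ne0$, and by Lemma~\ref{lem:liouville} $V'$ is constant. If $m_l\to\pm\infty$, then $\|V\|_m\le e^{\pm m/2}$ for all $m$, so $V'=0$. If $m_l$ is bounded, then $\Lambda_0V=0$, and again $V'=0$. This is a contradiction.
\end{proof}

The next lemma is the source of the reduced equation.

\begin{lemma}\label{lem:logsol}
For $S\in\mathcal S$ and $n\in\mathbb Z$ there is $V^\flat$, with $\|V^\flat\|_m$ growing at most linearly in $|m|$, such that
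\[
L_SV^\flat=\mathbf f_S^0,\qquad\Lambda_nV^\flat=0,\qquad\Lambda_{n+1}V^\flat=F(S)/\pi .
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the boundary values of $-\pi^{-1}\log(iz)$, which is holomorphic in the lower half-plane. Then $\bar\varphi$ extends holomorphically to the upper half-plane, and $\Im\varphi=\omega_0'$. On the real axis we prescribe, in the notation of \eqref{eq:classes},
\begin{gather*}
a=\zeta(X-1)\varphi,\qquad f=2i\tau\overline{X\varphi},\qquad W_x/v=-\tau\Im(X\varphi),\\
\beta=X\varphi-\Re\varphi+2\tau\Im(Y\varphi)-i\,\frac{c-d}{v}\Im\varphi .
\end{gather*}
Then $Q=2\tau\Im(X\varphi)$, and
\[
a-\zeta\beta+Q=-2i\zeta(d/v)\Im\varphi,\qquad W_x/v+\tau\Im\beta=-\tau j\Im\varphi .
\]
These are the required boundary conditions. Further, $W_x/v+f/4=\frac i2\tau X\varphi$. The function $\beta-\kappa a/k$ is a combination of $\varphi$ and $\bar\varphi$ in which $\varphi$ has the coefficient
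\[
X-i\tau Y-\frac cv-\frac{\kappa\zeta(X-1)}k=\frac{Y\Xi}{k}-\frac{2-\bar h}{kv}=0 .
\]
So the four functions in \eqref{eq:classes} extend as multiples of logarithms, and the converse of \eqref{eq:anti} yields a solution with these boundary values. From $e^{-n}$ to $e^{-n-1}$ the function $\varphi$ increases by $1/\pi$. Hence $(v\beta,\Re f,\Im f)$ increases by $F(S)/\pi$. It remains to subtract a homogeneous solution with constant $V'$.
\end{proof}

\subsection{Freezing the coefficients}
We compare a triple with a flat state in physical variables, setting
\[
V(\y,S):=(u-u_S\circ\Psi,\ w-w_S\circ Z,\ p-p_S).
\]

\begin{lemma}\label{lem:freeze}
Let $\y$ be admissible, $S\in K'$, $V=V(\y,S)$ and $m\ge0$. On $A_m$ we have $L_SV=\delta\mathbf f_S^\rho+(0,0,0,T(\y),0)^\top+R$, where
\begin{equation}\label{eq:R}
\|R\|_m\le C(\delta+[V]_m)\|V\|_m+Ce^{-2m}\|\y\|_m .
\end{equation}
For two admissible triples and the same $S$,
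\begin{equation}\label{eq:Rdiff}
\|R^1-R^2\|_m\le C\bigl(\delta+[V^1]_m+[V^2]_m+e^{-2m}\bigr)[\y^1-\y^2]_m .
\end{equation}
Moreover, $\|V^1-V^2\|_m\le C[\y^1-\y^2]_m$ and $\|\y^1-\y^2\|_m\le C[V^1-V^2]_m$.
\end{lemma}
\begin{proof}
The field $\ut-u_S$ solves the Lam\'e system, and $(\wt-w_S,\pt-p_S)$ solves the Stokes system with the convection term as right-hand side. We pull these equations back by $\Psi$ and $Z$. For $\Psi={\rm id}$ and $Z=vz$ this gives the first three entries of $L_S$, up to constant factors. In general $\|D\Psi-I\|_m\le C\delta$, and $\|D(Z-vz)\|_m\le C(\delta+[V]_m)$ by \eqref{eq:E}. Since $w=0$ on the axis, $|w|\le Ce^{-m}\|\y\|_m$ on $A_m^+$. So the convection term contributes at most $Ce^{-2m}\|\y\|_m^2$.

On the axis, $\Psi_x=1+i\delta\omega_\rho'$ and $Z=vx+i\delta(c-d)\omega_\rho+U$. Differentiating $W=-\tau v\Im(Z/v)$ gives the fifth equation without remainder. Finally,
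\begin{align*}
T(\y)&=\bigl(h+\hh[\ut-u_S]\circ\Psi\bigr)(1+i\delta\omega_\rho')-(\zeta-Q)\bigl(v+i\delta(c-d)\omega_\rho'+U_x\bigr)\\
&=\hh[U]-\zeta U_x+vQ+2i\delta\zeta d\,\omega_\rho'+QU_x+O(\delta)V' .
\end{align*}
Apart from convection, each term of $R$ is thus a product of $V'$ with a coefficient of size $C(\delta+[V]_m)$, with at most one derivative on the factors. The coefficients are Lipschitz functions of $DZ$ and $V'$ in the norm $\|\cdot\|_m$, by Lemma~\ref{lem:chart}. This gives \eqref{eq:R} and \eqref{eq:Rdiff}. The last assertion follows from $W^1-W^2=w^1-w^2-w_S(\mathcal E(u^1-u^2))$.
\end{proof}

\subsection{A stability estimate}

\begin{proposition}\label{prop:stab}
Let $\eta,\delta$ be sufficiently small and $0\le\rho\le1$. If $\y^1,\y^2$ are admissible for $g^1,g^2$, then
\[
\tn{\y^1-\y^2}\le C\|g^1-g^2\|+C\tn{T(\y^1)-T(\y^2)} .
\]
In particular, there is at most one tame steady state for given $g$, and it satisfies
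\begin{equation}\label{eq:small}
\tn{\y}\le C\eps .
\end{equation}
\end{proposition}
\begin{proof}
The number $J:=\tn{\y^1-\y^2}$ is finite by Lemma~\ref{lem:chart}. If the estimate fails, there is a sequence of pairs with $\eta,\delta\to0$ for which the two norms on the right are $o(J)$. We omit the index of the sequence and put $\hat\y:=(\y^1-\y^2)/J$.

(i) We show that $\hat\y\to0$ in $\|\cdot\|_{\rm out}$ and in each fixed norm $\|\cdot\|_n$. In $B_1$ the functions $\nabla\hat u$, $\nabla\mathcal E\hat u$, $\nabla\hat w$ and $\hat p$ are bounded by $C|z|^{-1/4}$. Their products with the right-hand side of \eqref{eq:log} tend to zero in $L^2$, both in the plane and on $\Gamma$. We pull the weak fluid equations back to $\Om_2$ and subtract them. Then $(\hat w,\hat p)$ solves the Stokes problem in $\Om_2$ with force, divergence and inflow tending to zero in the energy spaces. Hence $(\hat w,\hat p)\to0$ in $W^{1,2}\times L^2$.

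By compact embedding away from the origin and dominated convergence, $\hat p\to0$ in $L^2(\Gamma)$. Up to a rotation by a right angle, the elastic traction per unit length of $\Gamma$ is $T(\y)-p\,\partial_\Gamma Z$. So the traction of $\hat u$ tends to zero in $L^2(\Gamma)$, and Korn's inequality gives $\hat u\to0$ in $W^{1,2}$. The claim now follows from the local $L^q$ estimates, first for the Stokes system and then for the Lam\'e system, in which all perturbation terms are $o(1)$.

(ii) Since $\tn{\hat\y}=1$, there are indices $n\to\infty$ with $\|\hat\y\|_n\ge\frac12e^{n/4}$. Along a subsequence there are $S^1,S^2\in K$ such that $\|\y^i-\y_{S^i}\|_{n+m}\to0$ for each fixed $m$. For $m\ge0$,
\[
\|\y^1-\y^2\|_{n-m}\le Je^{(n-m)/4}\le2e^{-m/4}\|\y^1-\y^2\|_n\le Ce^{-m/4}.
\]
Hence $S^1=S^2=:S$, and $V^i:=V(\y^i,S)$ satisfies $[V^i]_{n+m}\to0$.

Rescale $A_n$ to $A_0$ and let $\hat V:=(V^1-V^2)/(Je^{n/4})$. By Lemma~\ref{lem:freeze}, we have $\|\hat V\|_m\le Ce^{m/4}$, $[\hat V]_0\ge1/C$ and $\|L_S\hat V\|_m\to0$ for each $m$. By \eqref{eq:local}, a weak limit has $\hat V'\ne0$. It is constant by Lemma~\ref{lem:liouville}, which contradicts the bound as $m\to-\infty$.

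The estimate \eqref{eq:small} follows by comparison with $\y^2=0$, $g^2=0$.
\end{proof}

\section{Limit behaviour at the corner}\label{sec:limit}

In this section $\y$ is a tame steady state with $g\in\mathcal C_\delta$ and $0\le\rho\le1$. For $n\ge0$ we define
\[
S_n=(v_n,p_n,\tau_n):=\bigl(1+(\partial_x\ut)\circ\Psi,\ p,\ -(\curl\wt)\circ Z\bigr)(e^{-n}),
\]
which lies in $K'$ if $\eta,\delta$ are small. We put
\[
V^n:=V(\y,S_n),\qquad E_n:=\|V^n\|_n,\qquad b_n:=b(S_n),\qquad N:=n_\rho-2\log(1/\delta).
\]

\subsection{Passing from one scale to the next}
It is essential that the errors in the next proposition are proportional to $b_n$ or summable, since they accumulate over infinitely many scales.

\begin{proposition}\label{prop:rec}
For sufficiently small $\eta,\delta$ we have $|S_{n+1}-S_n|\le CE_n$ and
\begin{align}
E_n&\le C\delta\min\{b_n,\,e^{-(n-n_\rho)_+/4}\}+C\eps e^{-n/4}&&(n\ge0),\label{eq:En}\\
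\bigl|S_{n+1}-S_n-\tfrac\delta\pi F(S_n)\bigr|&\le C\delta^2b_n+C\eps e^{-n/4}&&(0\le n\le N).\label{eq:euler}
\end{align}
\end{proposition}
\begin{proof}
Let $\theta:=\delta+\sup_nE_n\le C(\eta+\delta)$. For a bounded sequence $(a_n)_{n\ge0}$ put $a_n^*:=\sup_le^{-|l-n|/4}|a_l|$, and note that $a^{**}=a^*$.

The difference $S_{n\pm1}-S_n$ consists of values of $\nabla(\ut-u_{S_n})$, $\nabla(\wt-w_{S_n})$ and $p-p_n$ at a point corresponding to $\overline{A_n}$. Hence $|S_{n\pm1}-S_n|\le CE_n$, and
\begin{equation}\label{eq:chain}
\|V^n\|_m\le E_m+C|S_m-S_n|\le C\sum_{l=\min(m,n)}^{\max(m,n)}E_l\qquad(m\ge0).
\end{equation}
Together with \eqref{eq:small} and $\eps<\delta$, this gives $[V^n]_m\le C\theta(1+|m-n|)$ for $m\ge0$. On $A_n$ the maps $\Psi$ and $Z$ differ from $z$ and $v_nz$ by $O(\theta)$ in the gradient. Therefore
\begin{equation}\label{eq:Lambda}
|\Lambda_nV^n|+|S_{n+1}-S_n-\Lambda_{n+1}V^n|\le C\theta E_n .
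\end{equation}
By \eqref{eq:R}, \eqref{eq:chain} and \eqref{eq:small}, the remainder belonging to $V^n$ satisfies
\[
\sup_{m\ge0}e^{-|m-n|/2}\|R\|_m\le C\theta E_n^*+C\eps e^{-n/4}.
\]

We subtract from the first two components of $V^n$ their means over $A_{-1}^\mp$, and multiply the triple by a cut-off function which is $1$ on $B_e$ and supported in $B_{e^2}$. This does not change its gradient on $A_m$ for $m\ge0$. For $m<0$, both the norm of the new triple and $\|\mathbf f^0_{S_n}\|_m$ are at most $C\eps+C|S_n-S_\circ|\le C\eps e^{n/4}$, by \eqref{eq:small}.

Now apply \eqref{eq:twosided} with $S=S_n$, first to this triple and then to its difference from $\delta V^\flat$. On $A_m$ we have $\mathbf f^\rho_S=0$ for $m\ge n_\rho+2$ and $\mathbf f_S^\rho=\mathbf f_S^0$ for $m\le n_\rho-1$. We obtain
\begin{align}
E_n&\le C\delta b_ne^{-(n-n_\rho)_+/2}+C\theta E_n^*+C\eps e^{-n/4},\label{eq:I}\\
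\|V^n-\delta V^\flat\|_n&\le C\delta b_ne^{-(n_\rho-n)_+/2}+C\theta E_n^*+C\eps e^{-n/4}.\label{eq:II}
\end{align}
Apply $*$ to \eqref{eq:I} and absorb $C\theta E_n^*$. The result is
\[
E_n^*\le C\delta\min\{b_n^*,\,e^{-(n-n_\rho)_+/4}\}+C\eps e^{-n/4}.
\]
Since $b$ is Lipschitz on $K'$, summing the increments of $S_l$ gives $b_l\le b_n+CE_n^*e^{|l-n|/4}$. Thus $b_n^*\le b_n+CE_n^*$. A second absorption proves \eqref{eq:En}, even for $E_n^*$. In particular $\theta\le C\delta$. Now \eqref{eq:euler} follows from \eqref{eq:II}, \eqref{eq:Lambda} and Lemma~\ref{lem:logsol}.
\end{proof}

From now on $\eta$ is fixed.

\subsection{Convergence to a flattened state}

\begin{proposition}\label{prop:track}
Let $\eta_1>0$. There are $\delta_0>0$ and $C$, depending on $\eta_1$, such that the following holds for $\delta\le\delta_0$, with
$n_1:=(\frac\pi{2\delta}+C)\log\frac1\eps+\frac C\delta$.
\begin{enumerate}
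\item[(a)] $\operatorname{dist}(S_n,\mathcal O)\le\eta_1$ for all $n\ge0$.
\item[(b)] For $n_1\le n\le N$, the state $S_n$ is within $\eta_1$ of $S_\infty$ or of its reflection, and $b_n\le Ce^{-\delta(n-n_1)/(2\pi)}$.
\item[(c)] $|S_n-S_\circ|\le C\eps e^{(2\delta/\pi+C\delta^2)n}$ for $0\le n\le N$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:En}, the total variation of $S_n$ over $n\ge\max(N-1,0)$ is at most $C\delta\log(1/\delta)$. So it suffices to consider $n\le N$. Each of the following steps is stopped if $N$ is reached.

(i) \emph{Initial values.} Choose linear coordinates $(\tau,\xi)\in\mathbb R\times\mathbb R^3$ for $S-S_\circ$ in which $F'(S_\circ)=\operatorname{diag}(2,0,0,-2)$. Fix $n_0$ so large that two conditions hold. First, the contributions of the last term in \eqref{eq:euler} to $\tau$ and $\xi$, summed over $n\ge n_0$, are at most $c_0\eps/8$. Second, $|\curl w^{\rm St}[g](e^{-n_0})+\ell(g)|\le c_0\|g\|/4$ for all $g$.

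By \eqref{eq:small}, $|S_n-S_\circ|\le C\eps$ for $n\le n_0$, and $|DZ-I|\le C\delta|z|^{-1/4}$. As in part (i) of the proof of Proposition~\ref{prop:stab}, it follows that $(w-w^{\rm St}[g])/\eps\to0$ in $W^{1,2}$ as $\delta\to0$, uniformly in $g$ and $\rho$. By compact embedding the convergence holds in $C^1$ on $\overline{A_{n_0}^+}$. So $|\tau_{n_0}|\ge c_0\eps/2$ for small $\delta$.

(ii) \emph{Leaving the state of rest.} Fix $M_0$ with $|\xi_{n_0}|+c_0\eps/8\le(M_0-1)c_0\eps/4$. Let $\tau_*>0$ be small, and let $n_*$ be the first index $n\ge n_0$ with $|\tau_n|\ge\tau_*$. We claim that
\begin{equation}\label{eq:cone}
|\tau_n|\ge c_0\eps/4,\qquad|\xi_n|\le M_0|\tau_n|\qquad(n_0\le n\le n_*).
\end{equation}
If this holds at an index $n<n_*$, then $b_n\le C|\tau_n|$, and \eqref{eq:euler} gives
\begin{align*}
\tau_{n+1}&=\tau_n\bigl(1+2\delta/\pi+O(\delta^2+\delta|\tau_n|)\bigr)+r_n,\\
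|\xi_{n+1}|&\le|\xi_n|+O(\delta^2+\delta|\tau_n|)\,|\tau_n|+r_n',
\end{align*}
where $r_n'\ge0$ and $\sum(|r_n|+r_n')\le c_0\eps/8$. For small $\tau_*$ and $\delta$ we infer
\[
|\tau_{n+1}|\ge(1+\delta/\pi)|\tau_n|-|r_n|,\qquad
|\xi_{n+1}|-|\tau_{n+1}|\le|\xi_n|-|\tau_n|+|r_n|+r_n' .
\]
Summation proves \eqref{eq:cone} by induction. It also gives $\sum_{n<n_*}\delta|\tau_n|\le C$, and we have $\sum|r_n/\tau_n|\le1/2$. Taking logarithms,
\begin{equation}\label{eq:growth}
\log|\tau_n/\tau_m|=\bigl(2\delta/\pi+O(\delta^2)\bigr)(n-m)+O(1)\qquad(n_0\le m\le n\le n_*).
\end{equation}
This proves (c) for $n\le n_*$, and hence for all $n\le N$, because $K'$ is bounded. It also gives $n_*\le(\frac\pi{2\delta}+C)\log\frac1\eps+\frac C\delta$, unless $N$ is reached first. For small $\tau_*$, (a) holds up to $n_*$.

(iii) \emph{Following the orbit.} Take any sequence of steady states with $\delta\to0$ and $n_*\le N$. Interpolate $S_n$ linearly in the time $t=\delta(n-n_*)/\pi$. Since $\eps<\delta$, \eqref{eq:growth} shows that $\delta(n_*-n_0)\to\infty$. By \eqref{eq:euler}, a subsequence converges locally uniformly on $(-\infty,0]$ to a solution of \eqref{eq:ode} with $|\tau(0)|=\tau_*$. By \eqref{eq:cone} and \eqref{eq:growth}, this solution satisfies $|S(t)-S_\circ|\le Ce^{2t}$. So it lies on the unstable manifold.

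That manifold has exactly two points with $|\tau|=\tau_*$. Hence the distance of $S_{n_*}$ from them tends to zero with $\delta$, uniformly in $g$ and $\rho$. By \eqref{eq:euler} and Gronwall's lemma, $S_n$ then follows the orbit, with an error tending to zero, on every fixed interval $0\le t\le t_1$. For large $t_1$ and small $\delta$, it enters any prescribed neighbourhood of $S_\infty$ or of its reflection at an index $n_2\le n_*+C/\delta$. By symmetry we consider $S_\infty$.

(iv) \emph{The limit.} For $\zeta=0$ we have $c=2/k$ and $2\tau\Im Y=\frac4k\Re\frac1v=1+j$, so that $F=(jv,0,0)$. At $S_\infty$ we have $|d|=|c|\ne0$ and $\tau\ne0$. Near $S_\infty$, therefore, $b$ is comparable to $|\zeta|+|j|$, we have $|F|\le Cb$, and along \eqref{eq:ode}
\[
\dot\zeta=-\zeta(1+O(b)),\qquad \frac{dj}{dt}=-j+O(|\zeta|+b^2).
\]
Let $P:=|j|+M_1|\zeta|$ with a large constant $M_1$. As long as $S_n$ stays in a small fixed neighbourhood of $S_\infty$, \eqref{eq:euler} yields
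\[
P(S_{n+1})\le\Bigl(1-\frac\delta{2\pi}\Bigr)P(S_n)+C\eps e^{-n/4}.
\]
Summing this inequality and using \eqref{eq:En}, we get $\sum_{n\ge n_2}|S_{n+1}-S_n|\le C(P(S_{n_2})+\eps)$. If $S_{n_2}$ is close enough to $S_\infty$, the sequence never leaves the neighbourhood and stays within $\eta_1$ of $S_\infty$. Iterating the inequality gives (b).
\end{proof}

By \eqref{eq:En} and \eqref{eq:chain} we have $\|\y-\y_{S_n}\|_n\le C\delta$. Hence (a) and \eqref{eq:small} give $\Theta(\y)\le C(\delta+\eta_1)$, with $C$ independent of $\eta_1$. For small $\eta_1$ and $\delta$ we conclude that
\begin{equation}\label{eq:boot}
\Theta(\y)\le\eta/2\qquad\text{for every tame steady state with }g\in\mathcal C_\delta\cup\{0\}.
\end{equation}

\section{Existence and loss of differentiability}\label{sec:main}

We first continue the solution for the rounded bodies to a set of controls which does not depend on $\rho$.

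\begin{lemma}\label{lem:round}
Let $\delta$ be sufficiently small and $0<\rho\le1$. For every $g\in\mathcal C_\delta$ there is a tame steady state in $\mathcal X$, and it depends continuously differentiably on $g$.
\end{lemma}
\begin{proof}
In this proof constants may depend on $\rho$.

(i) Let $\mathcal U$ be the space of all $u\in W^{2,q}(\Om_1)$ for which $\ut$ solves the last two equations of \eqref{eq:fsi}. Consider the open set of $u\in\mathcal U$ for which $Z$ is a $C^1$ diffeomorphism of $\overline{\Om_2}$ onto its image. For such $u$ and small $g$, the fluid equations have a unique small weak solution by the contraction principle. The smallness conditions do not depend on $u$ or $\rho$, because velocities extend by zero into the obstacle and $g$ has a solenoidal lifting supported outside $\mathcal N$.

The coefficients of the transformed fluid equations depend smoothly on $u$ in $W^{1,q}$. By the implicit function theorem in $W^{1,2}\times L^2$ and the local $L^q$ estimates for the Stokes system, the resulting triple $\y(u,g)\in\mathcal X$ is continuously differentiable; compare \cite[Section 5]{HK}. Hence so is $\mathcal T(u,g):=T(\y(u,g))\in W^{1-1/q,q}(\Gamma)$. The derivative $D_u\mathcal T(0,0)$ is the traction operator of the clamped Lam\'e system, up to a smooth nonvanishing factor. It is an isomorphism.

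(ii) Let $\y\in\mathcal X$ be a tame steady state with $g\in\mathcal C_\delta\cup\{0\}$. Linearize the transformed equations at $\y$, in a direction $\dot\y=(\dot u,\dot w,\dot p)$. To highest order, the fluid equations contain $\dot u$ only in the combination $\dot w-G_0\,\mathcal E\dot u$, where $G_0:=(D\wt)\circ Z$. Substitute $W:=\dot w-G\,\mathcal E\dot u$, with $G$ smooth and uniformly close to $G_0$.

Up to lower order terms and terms of size $\|G-G_0\|_\infty$, we obtain a boundary value problem for $(\dot u,W,\dot p)$ with coefficients in $W^{1,q}\subset C^0$. Freeze them at a point of $\Gamma$ and differentiate the no-slip condition tangentially. After linear changes of variables the problem is $L_S$, where $S$ is the value of $(\partial_\Gamma Z/\partial_\Gamma\Psi,\,p,\,-(\curl\wt)\circ Z)$ at that point. By tameness $S\in K'$. The half-plane estimate from the proof of Lemma~\ref{lem:est} and a partition of unity give
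\begin{equation}\label{eq:adn}
\|\dot\y\|_{\mathcal X}\le C\|\text{right-hand sides}\|+C\|\dot\y\|_{\rm low}.
\end{equation}
Here $\|\cdot\|_{\rm low}$ is the $C^1\times C^1\times C^0$ norm on $\overline{\Om_1}$ and $\overline{\mathcal N}$, plus the $W^{1,2}\times L^2$ norm of the flow.

For $\dot\y=D_u\y(u,g)\dot u$, the norm $\|\dot\y\|_{\rm low}$ is compact with respect to $\|\dot u\|_{W^{2,q}}$, since the energy norm of the flow is bounded by $C\|\mathcal E\dot u\|_{C^1}$. So $D_u\mathcal T(u,g)$ has closed range. It is also injective. Indeed, if $D_u\mathcal T(u,g)\dot u=0$, then $\y(u+t\dot u,g)$ is admissible for small $t$ by \eqref{eq:boot}, and Proposition~\ref{prop:stab} gives $\tn{\y(u+t\dot u,g)-\y}=o(t)$. Hence $\dot u=0$.

(iii) Fix $g\in\mathcal C_\delta$, and consider the maximal continuous branch of tame steady states $\y_t\in\mathcal X$ with inflows $tg$, $t\le1$, starting at $\y_0=0$. By (ii) and the method of continuity, $D_u\mathcal T$ is an isomorphism along the branch. By \eqref{eq:boot} and the implicit function theorem, its interval of existence is relatively open in $[0,1]$.

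On $A_n$ with $n\ge n_\rho+3$ we have $\Psi={\rm id}$. There, by \eqref{eq:En}, the $L^q$ norms of $\nabla^2u$, $\nabla^2w$ and $\nabla p$ are at most $Ce^{(1-2/q)n}e^{-n/4}$. Since $1-2/q\le1/5$, the branch is bounded in $\mathcal X$. At the end point of the interval, every sequence of its elements has a weakly convergent subsequence. The limit is a tame steady state $\y$, which is unique by Proposition~\ref{prop:stab}.

The convergence holds in $\|\cdot\|_{\rm low}$, by compact embedding and the energy estimate. The difference $\y_t-\y$ solves the equations linearized at $\y$, with inflow tending to zero and quadratic remainders bounded by $C\|\y_t-\y\|_{\rm low}\|\y_t-\y\|_{\mathcal X}$. By \eqref{eq:adn} the convergence holds in $\mathcal X$. So the interval is closed and equals $[0,1]$. Differentiability follows from the implicit function theorem and uniqueness.
\end{proof}

We can now state the main result. Values at the tip are given in physical units.

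\begin{theorem}\label{thm:main}
Let $\nu>0$, $\mu>0$, $\lambda\ge0$ and $2<q\le5/2$. Let the domain, $c_0$ and $K$ be as in Sections~\ref{sec:domain} and~\ref{sec:systems}. There are $\eta,\delta_0,C>0$ such that the following holds for $0<\delta\le\delta_0$, $g\in\mathcal C_\delta$ and $\eps=\|g\|$.

\textup{(i)} For every $\rho\in[0,1]$, problem \eqref{eq:fsi}--\eqref{eq:traction} has exactly one tame steady state $\Pi_\rho(g)$. For $\rho>0$ the map $\Pi_\rho\colon\mathcal C_\delta\to\mathcal X$ is continuously differentiable. As $\rho\to0$, the displacement of $\Pi_\rho(g)$ converges to that of $\Pi_0(g)$ in $W^{1,s}(\Om_1)$ for all $s<\infty$, and the pressure at $Z(0)$ tends to $2\mu$.

Let now $\rho=0$, and let $(\ut,\wt,\pt)=(\ut[g],\wt[g],\pt[g])$ be this steady state.

\textup{(ii)} For $2<s\le2+\delta/4$ we have $\ut\in W^{2,s}(\Psi(\Om_1))$ and $(\wt,\pt)\in(W^{2,s}\times W^{1,s})(Z(\mathcal N))$. The deformed interface is a $C^1$ curve. At the tip,
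\[
\pt=2\mu,\qquad\dv\ut=-\frac{2\mu}{\lambda+2\mu},\qquad\det D\Phi=0 .
\]
The wall shear stress $\nu|\curl\wt|$ at the tip tends to $2\mu\tau_\infty\ge\sqrt2\,\mu$ as $\delta\to0$, uniformly in $g\in\mathcal C_\delta$.

\textup{(iii)} With constants $c_{s,\delta}>0$ independent of $g$,
\begin{align*}
\|\ut\|_{W^{2,s}}&\ge c_{s,\delta}\,\eps^{-(1-2/s)/\delta}&&(2<s\le2+\delta/4),\\
\|\ut\|_{W^{1,s}}&\ge c_{s,\delta}\,\eps^{(\pi/\delta+C)/s}&&(1\le s\le\infty).
\end{align*}

\textup{(iv)} As $t\downarrow0$, the quotient $\ut[tg]/t$ converges in $W^{1,s}$ if $1\le s<\pi/\delta-C$. It is unbounded in $W^{1,s}$ if $s>\pi/\delta+C$.
\end{theorem}

\begin{remark}
A steady state which is small in $W^{2,q}\times W^{2,q}\times W^{1,q}$ on $\Psi(\Om_1)$ and $Z(\mathcal N)$, and whose flow is small in the energy norm, is tame. For $\rho>0$, therefore, $\Pi_\rho$ continues the control-to-state map of \cite{HK} from small controls in $\mathcal C_\delta$ to all of $\mathcal C_\delta$. For $\rho=0$, uniqueness and (ii) show that no $g\in\mathcal C_\delta$ has such a small steady state. Since $q$ may be arbitrarily close to $2$, for each exponent larger than $2$ the existence of small solutions, and with it the differentiability theorem, fails on bodies with an arbitrarily flat corner.
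\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Uniqueness is Proposition~\ref{prop:stab}, and the case $\rho>0$ is Lemma~\ref{lem:round}. As $\rho\to0$, a subsequence of $\Pi_\rho(g)$ converges weakly in the outer norm and on each annulus. The limit is tame, because $K$ is compact. Near the body, $\nabla u$, $\nabla w$, $p$, $DZ$ and $DZ^{-1}$ are uniformly bounded and converge pointwise off the origin. So the limit solves the equations for $\rho=0$, and the displacements converge in $W^{1,s}$ for $s<\infty$. By uniqueness the whole family converges.

For fixed $g$ and $\delta$, Proposition~\ref{prop:track}(b) shows that $\zeta$ and $b$ tend to zero at the index $\lfloor N\rfloor$ as $\rho\to0$. By the first bound in \eqref{eq:En}, the variation of $S_n$ over the next $l$ indices tends to zero, for every fixed $l$. By the second bound, the variation over all later indices is at most a constant times $e^{-l/4}$. Hence $p(0)\to1$.

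(ii) Now $N=\infty$. Proposition~\ref{prop:track}(b) and \eqref{eq:En} show that $E_n$ is bounded by a multiple of $e^{-\delta n/(2\pi)}$, the factor depending on $g$ and $\delta$. So $S_n$ converges to a state with $\zeta=j=0$, within $\eta_1$ of $S_\infty$ or of its reflection.

The fields $u_S$ and $w_S$ are linear. Hence, for $s\le q$, the $L^s$ norms of $\nabla^2\ut$, $\nabla^2\wt$ and $\nabla\pt$ on the images of $A_n^\mp$ are at most $Ce^{(1-2/s)n}E_n$. This is summable for $s\le2+\delta/4$, because then $1-2/s<\delta/8$. The regularity follows, and the values at the tip are those of the limit state. There $p=1$, $c=2/k$ and $|d|=|c|$, which gives
\[
\dv\ut=\frac4k-2=-\frac{2\mu}{\lambda+2\mu},\qquad\det D\Phi=|c|^2-|d|^2=0 .
\]
The assertion on the shear holds because $\eta_1$ is arbitrary.

The one-sided derivatives of $Z$ along the axis at the origin are
\[
v\Bigl(1\mp\frac{i\delta}2\,\frac{c-d}{v}\Bigr).
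\]
Since $j=0$, the bounded number $(c-d)/v$ is purely imaginary. So both derivatives are positive multiples of $v$, and the unit tangent of $Z(\Gamma)$ is continuous.

(iii) By Proposition~\ref{prop:track}(c) and \eqref{eq:En},
\begin{equation}\label{eq:upper}
|\nabla\ut(\Psi(z))|\le C\eps\,|z|^{-2\delta/\pi-C\delta^2}.
\end{equation}
At $|z|=\eps^{1/\delta}$ the right-hand side is at most $C\eps^{1/4}$, which is small. At the tip, $|\dv\ut|=2\mu/(\lambda+2\mu)$. Morrey's inequality gives the first lower bound. If $\eta_1$ and $\delta$ are small, then $|\dv\ut|\ge\mu/(\lambda+2\mu)$ on $\Psi(A_n^-)$ for $n=\lceil n_1\rceil$. This set has area at least $e^{-2n_1}/C$, which gives the second lower bound.

(iv) The quotient is unbounded for $s>\pi/\delta+C$ by (iii). Let $s<\pi/\delta-C$, with $C$ enlarged if necessary. By \eqref{eq:upper}, the gradients of $\ut[tg]/t$ have a majorant in $L^s$. By \eqref{eq:small}, $\Pi_0(tg)/t$ is bounded in $\tn{\cdot}$, so a subsequence of these gradients converges pointwise off the tip. Every limit of $\Pi_0(tg)/t$ has finite energy. It consists of the Stokes flow with inflow $g$ past the rigid body $\Psi(\Om_1)$ and of the solution of the Lam\'e system loaded by the pressure of that flow. The limit is therefore unique, and dominated convergence concludes the proof.
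\end{proof}

\appendix
\section{The reduced equation}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
(i) \emph{The unstable manifold.} Equation \eqref{eq:ode} implies
\[
\dot h=h(X-1)=-h+(2-\bar h)\zeta^2/\Xi .
\]
In the variables $(h,p,\tau)$ its linearization at rest is
\[
\dot h=-2\Re(h-1)-kp+ik\tau,\qquad\dot p=0,\qquad\dot\tau=2\tau .
\]
It is diagonalizable with eigenvalues $2,0,0,-2$. On the unstable manifold $h=1+ik\tau/2+O(\tau^2)$, $p=O(\tau^2)$ and $\Im X=k\tau+O(\tau^2)$. So the branch $\tau>0$ starts with $p>0$ and $\Im h>0$.

The time derivative of $\log(\tau/|h|^2)$ equals $2$. In this appendix let $s:=e^t$ and $H:=sh$, and let a prime denote $d/ds$. After a shift of time we have
\begin{equation}\label{eq:H}
\tau=|H|^2,\qquad H'=\frac{(2-\bar h)\zeta^2}{\Xi},\qquad p'=2\Im(\overline HH'),\qquad
\Bigl(\frac1\zeta\Bigr)'=2\Im\frac{\overline H(2-\bar h)}{\Xi}.
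\end{equation}
Put $a:=\Re\Xi=(1-p)(1+\kappa p)$ and
\[
\theta:=\arg H,\qquad\alpha:=\arg(2-\bar h),\qquad\gamma:=\arctan(k\tau/a),\qquad\psi:=\arg X=\alpha+\gamma-\theta .
\]
Let $(0,s_1)$ be the maximal interval on which the solution exists and satisfies $0<p<1$, $0<\theta<\pi/2$ and $\Re h<2$. On this interval $\alpha,\gamma\in(0,\pi/2)$. Since $\arg H'=\alpha+\gamma$, the function $\Im H$ is increasing.

(ii) \emph{A priori bounds.} As $\zeta^2\le a$, we have
\[
\Re H'=\frac{\zeta^2\bigl((2-\Re h)a-k\tau\Im h\bigr)}{|\Xi|^2}\le2-\Re h .
\]
Hence $(s(\Re H-s))'\le0$, and therefore $\Re h\le1$. This gives $\alpha\le\theta$, so $-\pi/2<\psi\le\gamma$. Consequently $\tau'>0$ and
\[
2\tau\theta'=p'=\tau'\tan\psi\le k\tau\tau'/a .
\]
Since $\kappa\le3$, we have $a/k\ge(1-p)(1+3p)/4$. Integration yields $(p+p^2-p^3)/4\le\tau^2/2$, so that
\begin{equation}\label{eq:ptau}
p\le\min\{1,2\tau^2\}.
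\end{equation}
Regard $p$ as a function of $\tau$ and integrate $d\theta=dp/(2\tau)$ by parts. With \eqref{eq:ptau} we obtain
\[
\theta=\frac p{2\tau}+\int_0^\tau\frac{p(r)}{2r^2}\,dr\le\frac p{2\tau}+I(\tau),\qquad
I(\tau):=\begin{cases}\tau,&\tau\le1/\sqrt2,\\ \sqrt2-\frac1{2\tau},&\tau\ge1/\sqrt2.\end{cases}
\]
Using \eqref{eq:ptau} once more, we find
\begin{equation}\label{eq:theta}
\theta\le\sqrt2<\pi/2 .
\end{equation}
Next, $\tau$ is bounded. Indeed, $\cot\gamma\le1/\tau$, so $\psi\ge\gamma-\sqrt2$ has a positive lower bound for large $\tau$. If $\tau$ were unbounded, $d\theta=\tan\psi\,d\tau/(2\tau)$ would contradict \eqref{eq:theta}.

(iii) \emph{Global existence.} Suppose that $s_1<\infty$. Near $s_1$, the function $\tau$ is bounded from above and away from zero, and $1/\zeta$ is bounded by \eqref{eq:H}. So the solution stays in a compact subset of $\mathcal S$ and extends beyond $s_1$. At $s_1$ we still have $p<1$, $0<\theta\le\sqrt2$ and $\Re h\le1$. Hence $p(s_1)=0$. Then $a=1$, and since $k>2$,
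\[
\theta\le I(\tau)<\arctan(2\tau)\le\gamma\qquad\text{at }s_1 .
\]
The middle inequality follows from concavity for $\tau\le1/\sqrt2$, and from $\arctan(2\tau)\ge\pi/2-1/(2\tau)$ otherwise. Thus $\psi>0$ and $p'(s_1)>0$, which is impossible. So $s_1=\infty$.

(iv) \emph{The limit.} As $s\to\infty$, we have $h=H/s\to0$ and $\alpha\to0$, while $\gamma$ stays bounded away from zero. So $\Im H'$, $|H'|$ and $\zeta^2$ are comparable for large $s$. Since $\Im H$ is bounded, they are integrable. By \eqref{eq:H}, $H$ converges to some $H_\infty$ and $p$ converges, necessarily to $1$. Then \eqref{eq:ptau} gives $\tau_\infty=|H_\infty|^2\ge1/\sqrt2$, and \eqref{eq:theta} gives $\Re H_\infty>0$. Finally, $(1/\zeta)'\to4\Re H_\infty/(k\tau_\infty)$, so
\[
v=\frac H{s\zeta}\longrightarrow v_\infty=\frac{4\Re H_\infty}{k\tau_\infty}\,H_\infty\ne0 .
\]
This gives $\Re(1/v_\infty)=k/4$, that is, $j=0$.
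\end{proof}

\end{document}
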